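\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_{\mathrm W}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Learning One-hidden-layer Neural Networks Is Hard\\ under Log-concave Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-hidden-layer ReLU networks with non-degenerate weights can be learned in polynomial time from Gaussian inputs. Score functions extend such guarantees to other input densities when the density is known, but general-purpose score estimators need exponentially many samples. We show that for an unknown density the problem itself is hard, even when the density is isotropic and strongly log-concave. Unless worst-case lattice problems have efficient quantum algorithms, no polynomial-time algorithm learns ReLU networks with \emph{orthonormal} hidden weights and $\pm1$ output weights under such inputs, from labels with small Gaussian noise. It cannot even explain one percent of the variance of the output. The same holds for bias-free networks with nearly orthogonal weights when the Hessian of the log-density is everywhere within $d^{-c}$ of the Gaussian one. For noiseless labels we prove unconditional statistical query lower bounds of $2^{d^c}$ for both problems. Our main tool is a \emph{mask}: a small, rapidly oscillating change of the input density that preserves log-concavity and cancels the low-frequency information that the labels carry about the weights.
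\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the theory of neural network training concerns data generated by a teacher network. The basic case has one hidden layer:
\begin{equation}
y=F(x)+\eta,\qquad F(x)=\sum_{i=1}^k w_i\,\big(\inner{a_i}{x}+b\big)_+ ,
\label{eq:model}
\end{equation}
where $x\in\R^d$ has density $f$, the $a_i$ are unit vectors, and $\eta$ is independent zero-mean noise. Let $A$ be the matrix with rows $a_i$. The network is called \emph{non-degenerate} if $k\le d$ and the least singular value of $A$ is at least inverse polynomial in $d$. For Gaussian inputs, non-degenerate networks can be learned in polynomial time \citep{zhong,glm,atv}.

Removing the Gaussian assumption has been a goal of this line of work from its start. \citet{jsa} and \citet{gao} replace Hermite polynomials by the score functions $\mathcal S_m=\nabla^{(m)}f/f$. In particular, \citet{gao} use $\mathcal S_4$ to design a loss without spurious local minima for orthogonal weights. Their polynomial sample bound assumes that $\mathcal S_4$ is known. For unknown $f$ they give a consistent estimator, whose guarantee needs a sample size exponential in $d$, and they leave the time complexity open.

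One may hope that this is only a limitation of plug-in methods. A network has few parameters, so a learner should not have to estimate a density. Moreover, many Gaussian guarantees for halfspaces and single neurons extend to all isotropic log-concave distributions. Can non-degenerate networks be learned efficiently under an unknown distribution of this kind?

We answer this question in the negative. Our contributions are the following, where $c>0$ is an absolute constant.

\begin{itemize}
\item \textbf{Hardness for orthonormal weights.} Under a standard lattice assumption, no polynomial-time algorithm learns \eqref{eq:model} with orthonormal $a_i$, weights $w_i=\pm1$ and bias $|b|\le2$, for all isotropic densities with $\frac14I\preceq-\nabla^2\log f\preceq d\,I$ (Theorems~\ref{thm:geometry} and~\ref{thm:lattice}). The learner may output any predictor, and is only asked to beat the best constant by a fixed fraction of $\Var F$. The noise is Gaussian, with variance an arbitrarily small fixed fraction of $\Var F$. The problem stays hard if the learner is given $w$, $b$, the matrix $A$ up to Frobenius error $d^{-c}$, and the density $f$ up to a factor $1\pm d^{-c}$.

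\item \textbf{Hardness for nearly Gaussian curvature.} The same conclusion holds for isotropic densities with $\|\nabla^2\log f+I\|\le d^{-c}$ everywhere, and bias-free networks with $|\inner{a_i}{a_j}|\le d^{-c}$ for $i\ne j$ and $\sigma_{\min}(A)\ge1-d^{-c}$. Here the learner may also be given the score $\nabla\log f$ and its Jacobian up to uniform error $d^{-c}$.

\item \textbf{Unconditional bounds for noiseless labels.} In both settings, with $\eta=0$, a statistical query algorithm needs $2^{d^c}$ queries or tolerance below $2^{-d^c}$ (Theorem~\ref{thm:sq}).
\end{itemize}

\noindent\textbf{Related work.}
For Gaussian inputs, the algorithm of \citet{atv} handles biases and output weights of both signs, so it covers both classes of networks above. Recent work removes non-degeneracy when the output weights are positive \citep{zheng}; see also \citet{ddwz}. \citet{gklw} allow symmetric inputs, but need a vector-valued output.

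Earlier lower bounds for one hidden layer under Gaussian or log-concave inputs use degenerate networks, in which many neurons lie in a subspace of small dimension. This is true of the query lower bounds of \citet{svwx}, \citet{goel} and \citet{dkkz}, and of the cryptographic lower bound of \citet{lzz}, which builds on the periodic neurons of \citet{szb}. The closest work on non-degenerate networks is \citet{dsv}. It proves hardness for two hidden layers under Gaussian inputs, and for one hidden layer under a slightly smoothed discrete distribution. To our knowledge, no lower bound was known for non-degenerate one-hidden-layer networks under isotropic log-concave inputs. Isotropy matters here, since an ill-conditioned covariance can make orthonormal weights behave like parallel ones.

We use several known ideas. The hardness assumption is continuous learning with errors \citep{brst,gvv}. Its use through rejection sampling appears in \citet{brst} and \citet{dkmr}. Hiding a direction by matching moments is due to \citet{dks}, and averaging over the direction to handle singular laws follows \citet{dkrs}. The new ingredients are the mask, and the way in which orthonormal neurons are made to add up to a periodic function.

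\medskip
\noindent\textbf{Notations.}
A density is isotropic if it has mean zero and identity covariance. We write $\gamma_n$ for the standard Gaussian density on $\R^n$ and $\varphi_\sigma$ for the density of $\calN(0,\sigma^2)$. For $2\pi$-periodic functions, inner products and Fourier coefficients $\hat g(j)$ refer to the uniform probability measure on $[-\pi,\pi]$. The Wiener norm $\wn g=\sum_j|\hat g(j)|$ dominates $\|g\|_\infty$ and satisfies $\wn{gh}\le\wn g\wn h$. For Lipschitz $g$ and an integer $H\ge1$, Cauchy--Schwarz and Parseval give
\begin{equation}
\wn g\le\|g\|_\infty+2\|g'\|_\infty,\qquad \sum_{|j|>H}|\hat g(j)|\le\sqrt{2/H}\,\|g'\|_\infty .
\label{eq:wiener}
\end{equation}
We fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The integer $n$ is the dimension of the secret, and is always taken sufficiently large. The constant in an exponent $n^{O(1)}$ is \emph{absolute}. In particular, it does not depend on the constant $K$ that determines the width in Section~\ref{sec:design}.

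\section{Masking a Perturbation}
\label{sec:mask}

\subsection{Periodic neurons and their perturbations}

Let $z\sim\gamma_n$, let $v$ be a secret unit vector, and let $s=\inner vz/n$. For large $\omega$, it is hard to learn $v$ from noisy values of $\cos\omega s$. A non-degenerate network can only produce a perturbed function $\Phi(s)=\cos\omega s+r(s)$, with $r$ of inverse polynomial size. The low frequencies of $r$ are correlated with low-degree polynomials of $z$, so moment methods can recover $v$ from them.

We remove this information by multiplying the input density by a function $R(s)$ close to $1$. To see why this is possible, suppose that $r$ varies slowly and take $R=1-2r\cos\omega s$. Then $R-1$ has only high frequencies, while
\[
R\,\Phi=\cos\omega s-r\cos2\omega s-2r^2\cos\omega s
\]
has lost its low frequencies. We have to do the same for a rough $r$, and for all powers of $\Phi$ up to order $n$ at once.

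\subsection{Construction of the mask}

Set $B=n^3$, $\omega=n^4$ and $\delta=n^{-15}$. Frequencies $|j|\le B$ are called \emph{low}. A periodic Lipschitz function $\Phi$ is \emph{admissible} if $r=\Phi-\cos\omega s$ satisfies $\|r\|_\infty+\|r'\|_\infty\le n^{-22}$.

Let $T_l$ be the Chebyshev polynomials, so that $T_l(\cos\omega s)=\cos l\omega s$. For $l\le n$ we have $|T_l|\le\cosh2$ on $[-1-2n^{-2},1+2n^{-2}]$. By Markov's inequality for polynomials, $|T_l'|\le4n^2$ and $|T_l''|\le4n^4$ there. Multiplying by a cutoff gives smooth functions $\tau_l$ on $\R$ with $\|\tau_l\|_{C^2}\le n^{O(1)}$ and $\tau_l=T_l$ on $[-1-n^{-2},1+n^{-2}]$. We take $\tau_0\equiv1$.

Let $p_0=1,p_1,\dots,p_{2B}$ be the usual real orthonormal basis of trigonometric polynomials of degree at most $B$. Put $h_{0,a}=p_a$, and $h_{l,a}=2\cos(l\omega s)\,p_a$ for $1\le l\le n$. For a continuous periodic $\Phi$, define a square matrix $\calM=\calM(\Phi)$ by
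\begin{equation}
\calM_{(l,a),(l',a')}=\big\langle(\tau_l(\Phi)-\cos l\omega s)\,p_a,\;h_{l',a'}\big\rangle .
\label{eq:M}
\end{equation}
Let $\mathbf e$ be the coordinate vector of the index $(0,0)$. The \emph{mask} of $\Phi$ is
\begin{equation}
R_\Phi=1+\chi\big(\|\calM\|_F^2/\delta^2\big)\sum_{l,a}\big((I+\calM)^{-1}\mathbf e-\mathbf e\big)_{l,a}\,h_{l,a},
\label{eq:mask}
\end{equation}
read as $1$ when the cutoff vanishes. The mask is a smooth function of the integrals \eqref{eq:M}. This is why it will not inherit the kinks of the ReLU.

\begin{lemma}
\label{lem:mask}
\begin{enumerate}
\item[(a)] For every $\Phi$, the function $R_\Phi-1$ is a combination of the $h_{l,a}$ with $l\ge1$, so its frequencies satisfy $B<|j|\le2n^5$. The functions $R_\Phi-1$, $R_\Phi'$ and $R_\Phi''$ have Wiener norm at most $n^{-2}$.
\item[(b)] If $\Phi$ is admissible and $P$ is a polynomial of degree at most $n$, then $R_\Phi\,P(\Phi)$ and $P(\cos\omega s)$ have the same low Fourier coefficients.
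\end{enumerate}
\end{lemma}

\subsection{Spectral gap of the masked likelihood}

Fix a constant $\sigma>0$, and put $Y=(\log n)^{2/3}$ and $q(y)=\varphi_\sigma(y)e^{-(1+|y|)/\sigma^2}$. Then $q(y)\le\varphi_\sigma(y-t)$ whenever $|t|\le1$. Define
\[
\Delta_y(s)=R_\Phi(s)\,\varphi_\sigma(y-\Phi(s))-\varphi_\sigma(y-\cos\omega s),\qquad
\pi_j=\frac{2|\hat\Delta_y(j)|}{q(y)},\qquad \vartheta_j=\arg\hat\Delta_y(j).
\]
The next theorem says that the masked likelihood differs from that of a periodic neuron by a small mixture of high-frequency waves.

\begin{theorem}
\label{thm:gap}
Let $\Phi$ be admissible, let $|y|\le Y$, and let $H>B$ be an integer. Then $\sum_{j\ge1}\pi_j\le\frac12$, and
\begin{equation}
\Big\|\Delta_y-q(y)\sum_{B<j\le H}\pi_j\cos(js+\vartheta_j)\Big\|_\infty\le n^{O(1)}\big(H^{-1/2}+4^{-n}\big).
\label{eq:gap}
\end{equation}
\end{theorem}

Both results are proved in Appendix~\ref{app:mask}.

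\section{Design of the input distribution}
\label{sec:design}

Let $K$ be a sufficiently large absolute integer constant, and set $k=2n^K$, $d=k+n$ and $w_i=(-1)^i$. Write $x=(\xi,z)\in\R^k\times\R^n$. For a unit vector $v\in\R^n$, let $t=\inner vz$. Each neuron will see one private coordinate $\xi_i$ and a small multiple of $t$.

The construction starts from a density $\nu\propto e^{-V}$ on $\R$ and a number $\ell$, which is the order of magnitude of $\nu$ near the origin. Let $\bar u$ and $\varsigma^2$ be the mean and variance of $\nu$. With a vector $\theta\in\R^k$ specified below, put
\begin{equation}
u_i=\bar u+\varsigma\xi_i,\qquad s=t/n-\inner\theta\xi,\qquad N=k\ell,\qquad \kappa=n^{-18}.
\label{eq:coords}
\end{equation}
We use two choices, which are analyzed together.

\begin{example}[Orthonormal weights]
\label{ex:orth}
Fix a smooth $V_0$ that vanishes on $(-\infty,-5]$, has $0\le V_0''\le1$, and has $V_0''=1$ on $[-4,\infty)$. Let $\ell=k^{-1/2}$ and $V(u)=\ell^2u^2/2+V_0(u)$. Thus $\nu$ is a wide half-Gaussian with a rounded edge at the origin. By dominated convergence, $\ell^2\varsigma^2\to1-2/\pi\in(\frac13,\frac25)$ and $\ell\bar u\to-\sqrt{2/\pi}$. Set
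\[
\alpha=\frac1{n\varsigma},\qquad \beta=\frac{1-\sqrt{1-k\alpha^2}}k,\qquad a_i=(e_i-\beta\one,\ \alpha v),\qquad b=\frac{\bar u}\varsigma,\qquad \theta=\varsigma\beta\one .
\]
Here $k\alpha^2\le3n^{-2}$ and $\beta\le\alpha^2$, so $\|\theta\|\le2n^{-2}$. The $a_i$ are orthonormal because $k\beta^2-2\beta+\alpha^2=0$. Also $\inner{a_i}x+b=(u_i+s)/\varsigma$. Put $\Lambda=\kappa N/\varsigma$.
\end{example}

\begin{example}[Nearly Gaussian curvature]
\label{ex:gauss}
Let $\ell=1$ and $V(u)=u^2/2$, so that $u=\xi$. Set $\theta=0$, $b=0$ and $a_i=(e_i,\,v/n)/\sqrt{1+n^{-2}}$. Then $\inner{a_i}x=(u_i+s)/\sqrt{1+n^{-2}}$. Put $\Lambda=\kappa N/\sqrt{1+n^{-2}}$.
\end{example}

In both examples $N\ge n^{K/2}$, $\Lambda\ge\kappa$, and the network \eqref{eq:model} is
\begin{equation}
F_v(x)=\Lambda\,G_u(s),\qquad G_u(s)=\frac1{\kappa N}\sum_{i=1}^kw_i\,(u_i+s)_+ .
\label{eq:G}
\end{equation}
Both examples also satisfy
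\begin{equation}
V''(u)\ge1\ \text{ and }\ \nu(u)=O(\ell e^{-u^2/2})\quad\text{for }u\ge-4,\qquad \|\ell/\nu\|_{C^2[-3,3]}=O(1).
\label{eq:nu}
\end{equation}

\paragraph{The reference density.}
Choose a smooth $\psi$ supported in $[-3,3]$ such that $\psi(u)=\cos\omega u$ on $[-2,2]$, $\int\psi=0$, and $\|\psi\|_{C^4}=O(\omega^4)$. To obtain it, cut off the cosine and subtract a multiple of a bump supported in $(2,3)$. Define
\[
\nu_{\pm1}=\nu\pm\kappa\ell\,\psi'',\qquad f_0(\xi,z)=\gamma_n(z)\prod_{i=1}^k\varsigma\,\nu_{w_i}(u_i).
\]
Since $\kappa\omega^4=n^{-2}$, the functions $\nu_{\pm1}$ are positive. They have the same mass, mean and variance as $\nu$, so $f_0$ is an isotropic product density. Integration by parts gives $\int(u+s)_+\psi''(u)\,du=\psi(-s)$. As $\sum_iw_i=0$, for every fixed $s$ we get
\begin{equation}
\E_u\,G_u(s)=\cos\omega s\qquad(|s|\le2).
\label{eq:mean}
\end{equation}

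About $N$ neurons contribute to $G_u$, so $G_u$ concentrates around this cosine. The edge in Example~\ref{ex:orth} is what makes this compatible with orthonormality. There a unit change of $t$ moves each neuron by less than $k^{-1/2}$, so the density of $\xi_i$ must oscillate on a still finer scale. At its edge, a log-concave density has enough curvature to carry such an oscillation, and about $\sqrt k$ coordinates lie there.

\paragraph{The masked density.}
Let $\Phi_u$ be the periodic function given on $[-\pi,\pi]$ by
\[
\Phi_u(s)=\cos\omega s+\chi(s)\big(G_u(s)-\cos\omega s\big).
\]
It equals $G_u$ on $[-1,1]$. Fix a smooth $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,-4]$ and $1$ on $[-3,\infty)$, and put
\[
S(u)=\frac1{nN}\sum_i\zeta(u_i),\qquad R(u,s)=1+\chi(S(u))\,\big(R_{\Phi_u}(s)-1\big).
\]
The cutoff turns the mask off in the rare event that too many neurons are near or past their kinks. A last, exponentially small, correction makes the density exactly isotropic. Let $t'\sim\calN(0,1)$, and fix $g_0,g_1,g_2\in C_c^\infty(\R)$ with $\E[t'^{\,i}g_j(t')]=\one\{i=j\}$ for $0\le i,j\le2$. Define
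\begin{align}
\rho(\xi,t)&=R(u,s)-\sum_{j=0}^2g_j(t)\,\E_{t'}\Big[t'^{\,j}\big(R(u,t'/n-\inner\theta\xi)-1\big)\Big],
\label{eq:rho}\\
f_v(\xi,z)&=f_0(\xi,z)\,\rho(\xi,\inner vz).\notag
\end{align}
The only unknown in the instance $(f_v,F_v)$ is the vector $v$.

\subsection{Theoretical results}

Put $c=1/(3K+3)$. We first record the properties of the instances.

\begin{theorem}
\label{thm:geometry}
For every unit vector $v$, the function $f_v$ is a positive, isotropic, $C^2$ probability density with $|f_v/f_0-1|\le d^{-c}$, and $\Var_{f_v}F_v\ge1/d$. Moreover:
\begin{enumerate}
\item In Example~\ref{ex:orth}, $\frac14I\preceq-\nabla^2\log f_v\preceq d\,I$ everywhere. The $a_i$ are orthonormal, $|b|\le2$, and $\|A-A_0\|_F\le d^{-c}$ for a matrix $A_0$ that does not depend on $v$.
\item In Example~\ref{ex:gauss}, the norms of $\nabla^2\log f_v+I$, $\nabla\log(f_v/f_0)$ and $\nabla^2\log(f_v/f_0)$ are at most $d^{-c}$ everywhere. The network has $b=0$, $|\inner{a_i}{a_j}|\le d^{-c}$ for $i\ne j$, and $\sigma_{\min}(A)\ge1-d^{-c}$.
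\end{enumerate}
\end{theorem}

Our main result uses the following assumption.

\begin{assumption}[Continuous learning with errors]
\label{as:clwe}
Let $v$ be uniform on the unit sphere of $\R^n$. For every constant $a>0$, no polynomial-time algorithm has constant advantage in distinguishing between the following two sources of independent samples $(z,\vartheta)$ with $z\sim\gamma_n$.
\begin{enumerate}
\item[(a)] \emph{Planted:} $\vartheta=n\inner vz+e \bmod 2\pi$, with independent $e\sim\calN(0,n^{-2a})$.
\item[(b)] \emph{Null:} $\vartheta$ is uniform modulo $2\pi$ and independent of $z$.
\end{enumerate}
\end{assumption}

This is the decision problem of \citet{brst}, with frequency $n/\sqrt{2\pi}$ and noise width $n^{-a}/\sqrt{2\pi}$ in their normalization. They prove the following for every frequency at least $2\sqrt n$ and noise width in $(0,1)$ whose ratio is polynomially bounded: an efficient distinguisher gives a polynomial-time quantum algorithm that approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is customary for this problem, we describe algorithms over the reals.

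\begin{theorem}
\label{thm:lattice}
Suppose that Assumption~\ref{as:clwe} holds. Fix $\sigma,\varepsilon\in(0,1)$ and either example. Consider independent samples
\[
x\sim f_v,\qquad y=F_v(x)+\eta,\qquad \eta\sim\calN(0,\sigma^2\Lambda^2),
\]
for which $\Var\eta=(2\sigma^2+o(1))\Var F_v$. No algorithm with running time polynomial in $d$ outputs, for every $v$ and with probability at least $2/3$, a polynomial-time evaluable function $h$ such that
\[
\E_{f_v}\big(h(x)-F_v(x)\big)^2\le(1-\varepsilon)\Var_{f_v}F_v .
\]
\end{theorem}

The reduction never evaluates the network or the mask at a sample, since that would require $v$. It draws $\xi$ and $y$ first. It then draws $z$ from the mixture in Theorem~\ref{thm:gap}, whose components can all be generated from planted samples. The full proof is in Appendix~\ref{app:lattice}.

\begin{remark}
Translating $\xi$ by the known vector $b\one/(1-k\beta)$ removes the bias in Example~\ref{ex:orth}. So hardness also holds in the bias-free model of \citet{gao}, with orthonormal weights and a strongly log-concave input with identity covariance.
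\end{remark}

\begin{remark}
The vector $\nabla_z\log f_v(x)+z$ equals $v\,\partial_t\rho/\rho$. The exact score therefore reveals the whole network at any point where $\partial_t\rho\ne0$. In Example~\ref{ex:gauss}, the score of $f_0$ approximates it uniformly within $d^{-c}$ and reveals nothing. Thus a score estimate with vanishing error need not help at all.
\end{remark}

\subsection{Noiseless Regime}

A statistical query algorithm \citep{kearns} adaptively chooses measurable functions $\phi:\R^d\times\R\to[-1,1]$ and receives $\E\,\phi(x,y)$ up to an adversarial error, called the tolerance. Its computation is unrestricted.

Take $m=\lfloor n/10\rfloor$ copies of either example on disjoint blocks of coordinates, with secrets $\mathbf v=(v_1,\dots,v_m)$. Now $d=m(k+n)$, and
\[
f_{\mathbf v}(x)=\prod_{l=1}^mf_{v_l}(x^{(l)}),\qquad F_{\mathbf v}(x)=\sum_{l=1}^mF_{v_l}(x^{(l)}).
\]
For each block, the other blocks play the role of label noise.

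\begin{theorem}
\label{thm:sq}
The instances $(f_{\mathbf v},F_{\mathbf v})$ have all the properties in Theorem~\ref{thm:geometry}, with reference density $f_0^{\otimes m}$. Let $y=F_{\mathbf v}(x)$ exactly. For every randomized algorithm that makes at most $2^{d^c}$ queries of tolerance $2^{-d^c}$, there are a secret $\mathbf v$ and a valid oracle such that, with probability $1-o(1)$, the output $h$ satisfies
\[
\E_{f_{\mathbf v}}\big(h(x)-F_{\mathbf v}(x)\big)^2\ge(1-o(1))\Var_{f_{\mathbf v}}F_{\mathbf v}.
\]
\end{theorem}

\section{Conclusion}

The polynomial-time learnability of non-degenerate one-hidden-layer networks does not extend from the Gaussian to unknown isotropic log-concave inputs, under a standard lattice assumption or in the statistical query model. This applies to every efficient method, including any combination of a score estimator with a designed loss.

The two examples also show what a positive result must exclude. In Example~\ref{ex:orth} the weights have condition number one, but the kinks lie where the log-density has polynomially large curvature, and each neuron is active with probability of order $k^{-1/2}$. In Example~\ref{ex:gauss} the curvature is almost constant and the kinks pass through the mean, but the largest singular value of $A$ is polynomially large. Both examples use output weights of both signs, whereas the landscape theorems of \citet{glm} and \citet{gao} assume a sign condition. We do not know whether hardness persists for positive output weights, or for bias-free orthonormal networks with centered inputs. It is also open whether Theorem~\ref{thm:lattice} holds when the noise is polynomially smaller than the signal.

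\appendix

\section{Proofs of Section~\ref{sec:mask}}
\label{app:mask}

\subsection{Proof of Lemma~\ref{lem:mask}}

(a) We may assume that the cutoff in \eqref{eq:mask} is nonzero, so that $\|\calM\|_F\le\sqrt2\,\delta$. Let $\mathbf c=(I+\calM)^{-1}\mathbf e$. Then $\mathbf c-\mathbf e=-\calM\mathbf c$ has norm at most $3\delta$. The rows of $\calM$ with $l=0$ vanish, hence so do the entries of $\mathbf c-\mathbf e$ with $l=0$. For $l\ge1$, the function $h_{l,a}$ has Wiener norm at most $3$ and frequencies $\omega-B\le|j|\le n\omega+B$. There are $O(n^4)$ indices, so $\wn{R_\Phi-1}=O(n^2\delta)$. Each derivative costs a factor of at most $2n^5$, and $O(n^{12}\delta)\le n^{-2}$.

(b) The product $p_ap_{a'}$ has degree at most $2B<\omega$. Hence $\inner{\cos(l\omega s)p_a}{h_{l',a'}}$ equals $1$ if $(l,a)=(l',a')$ and $0$ otherwise. For admissible $\Phi$ we have $\tau_l(\Phi)=T_l(\Phi)$ and $|T_l(\Phi)-\cos l\omega s|\le4n^{-20}$. So $\|\calM\|_F=O(n^{-16})\le\delta$, the cutoff equals $1$, and $R_\Phi=\sum\mathbf c_{l,a}h_{l,a}$. Therefore
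\[
\inner{R_\Phi T_l(\Phi)}{p_a}=\big((I+\calM)\mathbf c\big)_{l,a}=\mathbf e_{l,a}=\inner{T_l(\cos\omega s)}{p_a}.
\]
The polynomials $T_0,\dots,T_n$ span all polynomials of degree at most $n$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $Z_1=(y\Phi-\Phi^2/2)/\sigma^2$, and define $Z_0$ in the same way with $\cos\omega s$ in place of $\Phi$. Then $\Delta_y=\varphi_\sigma(y)(R_\Phi e^{Z_1}-e^{Z_0})$. Put $L=2(1+|y|)/\sigma^2=o(\log n)$. By \eqref{eq:wiener}, $\wn{\Phi-\cos\omega s}\le n^{-2}$. Hence $\wn{Z_0},\wn{Z_1}\le L$ and $\wn{Z_1-Z_0}\le Ln^{-2}$. By submultiplicativity and Lemma~\ref{lem:mask}(a),
\[
\sum_{j\ge1}\pi_j\le\frac{\wn{\Delta_y}}{q(y)}\le e^{L/2}\,e^{L}\big(\wn{R_\Phi-1}+\wn{Z_1-Z_0}\big)=n^{-2+o(1)}\le\tfrac12 .
\]

The entire function $t\mapsto\varphi_\sigma(y-t)$ is bounded on the complex disc $|t|\le8$ by a constant that depends only on $\sigma$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $n$ approximates it on $[-2,2]$ within $O_\sigma(4^{-n})$. Lemma~\ref{lem:mask}(b), applied to $P$, gives $|\hat\Delta_y(j)|=O_\sigma(4^{-n})$ for $|j|\le B$.

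Finally $\|\Delta_y'\|_\infty=O_\sigma(\omega)$, so by \eqref{eq:wiener} the frequencies $|j|>H$ contribute $O_\sigma(\omega H^{-1/2})$. Since $\Delta_y$ is real, the remaining frequencies add up to the sum in \eqref{eq:gap}. \qed

\section{Proofs of Section~\ref{sec:design}}

Call $u$ \emph{typical} if $S(u)\le1$ and $\Phi_u$ is admissible. In that case $R(u,\cdot)=R_{\Phi_u}$. Call $x$ \emph{good} if $u$ is typical and $|s|\le1$. In that case $G_u(s)=\Phi_u(s)$.

\begin{lemma}
\label{lem:typical}
Under $f_0$, the point $x$ is good with probability at least $1-e^{-n/2}$.
\end{lemma}

\begin{proof}
Let $X_i$ be one of $\zeta(u_i)$, $(u_i-2)_+$, or $\one\{u_i>-s_0\}$ for a fixed $s_0\in[-2,2]$. By \eqref{eq:nu} and $\nu_{\pm1}\le2\nu$, we have $\E X_i^j=O(\ell\,j!)$ uniformly in $j\ge1$. Since $k\ell=N\ge n$, Bernstein's inequality shows that the sum of the $X_i$ over the even indices is within $O(\sqrt{nN})$ of its mean, except with probability $2e^{-n}$. The same holds for the odd indices.

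Take a union bound over $s_0$ in a grid of $O(N)$ points with spacing at most $1/N$. The sums of indicators are monotone in $s_0$, and their means are $O(N)$-Lipschitz. So the deviation bound extends to all $s_0\in[-2,2]$. On this event $S(u)=O(1/n)$. Also, by \eqref{eq:mean}, the function $r=G_u-\cos\omega s$ satisfies
\[
|r(-2)|+\|r'\|_{L^\infty[-2,2]}=O\big(\kappa^{-1}\sqrt{n/N}\big).
\]
For large $K$ this makes $\Phi_u=\cos\omega s+\chi r$ admissible.

Lastly, $t$ is standard Gaussian. The $\xi_i$ are independent, centered, and have uniformly sub-Gaussian tails, and $\|\theta\|\le2n^{-2}$. Hence $|s|>1$ has probability $e^{-\Omega(n^2)}$.
\end{proof}

The next lemma is the key to log-concavity. The mask depends only weakly on $u$, and only on coordinates in which $V$ is strongly convex.

\begin{lemma}
\label{lem:smooth}
Write $R(u,s)=1+\sum_{l\ge1,\,a}c_{l,a}(u)h_{l,a}(s)$. Each $c_{l,a}$ is $C^2$, and
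\[
\|\nabla c_{l,a}(u)\|+\|\nabla^2c_{l,a}(u)\|\le n^{O(1)}N^{-1/2}\qquad\text{for all }u\in\R^k .
\]
All first and second derivatives that involve a coordinate with $u_i<-4$ vanish.
\end{lemma}

\begin{proof}
By \eqref{eq:mask}, $c_{l,a}$ is a smooth function of $S(u)$ and the $n^{O(1)}$ entries of $\calM(\Phi_u)$. The first two derivatives of this function are bounded by $n^{O(1)}$, and it vanishes when $S\ge2$. By the chain rule, it suffices to check regularity and the vanishing statement for $S$ and the entries, and to prove the bound for them at points with $S(u)\le2$.

As $\zeta$ is nonnegative with bounded second derivative, $(\zeta')^2=O(\zeta)$. So $\|\nabla S\|^2=O(S/(nN))$. The Hessian of $S$ is diagonal with entries $O(1/(nN))$. Neither involves a coordinate with $u_i<-4$.

Up to an additive constant, an entry of $\calM(\Phi_u)$ has the form $M(u)=\int_{-\pi}^\pi\tau(\Phi_u(s))\,g(s)\,ds$. Here $\tau$ is one of the $\tau_l$, and $g$ is continuous with $|g|\le1$. Let $I_i(s)=\one\{s>-u_i\}$. Differentiation gives
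\begin{align*}
\partial_iM&=\frac{w_i}{\kappa N}\int\tau'(\Phi_u)\,g\,\chi\,I_i\,ds,\\
\partial_j\partial_iM&=\frac{w_iw_j}{(\kappa N)^2}\int\tau''(\Phi_u)\,g\,\chi^2I_iI_j\,ds+\one\{i=j\}\,\frac{w_i}{\kappa N}\,\big(\tau'(\Phi_u)\,g\,\chi\big)(-u_i).
\end{align*}
These expressions are continuous in $u$, and they vanish if $u_i\le-2$. When $S(u)\le2$, at most $2nN$ coordinates exceed $-2$. Hence $\|\nabla M\|\le n^{O(1)}N^{-1/2}$. The first part of the Hessian is supported on a block of side at most $2nN$ and has entries at most $n^{O(1)}N^{-2}$. The second part is diagonal with entries at most $n^{O(1)}N^{-1}$. So $\|\nabla^2M\|\le n^{O(1)}N^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geometry}}

\emph{Isotropy.} As a function of $t'$, the term $R(u,t'/n-\inner\theta\xi)-1$ has only frequencies above $B/n=n^2$. Also $|\E\,t'^{\,j}e^{\ii\lambda t'}|\le(1+\lambda^2)e^{-\lambda^2/2}$ for $j\le2$. Since $\varsigma$ is polynomially bounded, Lemma~\ref{lem:smooth} shows that
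\begin{equation}
\|\rho-R\|_{C^2}\le e^{-n^3}\quad\text{as functions of }(\xi,t).
\label{eq:corr}
\end{equation}
In particular $|\rho-1|\le2n^{-2}$. By \eqref{eq:rho}, $\E[t'^{\,j}\rho(\xi,t')]=\E\,t'^{\,j}$ for $j=0,1,2$ and every $\xi$. So $f_v$ is a probability density with the same law of $\xi$ as $f_0$. Given $\xi$, the vector $z$ has mean zero and identity covariance. Hence $f_v$ is isotropic.

\emph{Curvature.} Fix a point $x$ and a direction $\dot x=(\dot\xi,\dot z)$. Dots denote derivatives along the line $x+\R\dot x$, on which $u$ and $s$ are affine. Put
\[
Q=\sum_iV''(u_i)\,\dot u_i^2+\|\dot z\|^2,\qquad \dot u=\varsigma\dot\xi .
\]
In Example~\ref{ex:orth} we have $\ell^2\le V''\le1+\ell^2$, so $\frac13\|\dot x\|^2\le Q\le\frac k2\|\dot x\|^2$. In Example~\ref{ex:gauss}, $Q=\|\dot x\|^2$. In both cases, \eqref{eq:nu} and \eqref{eq:coords} give
\begin{equation}
\sum_{i:\,u_i\ge-4}\dot u_i^2\le Q,\qquad \dot s^2\le\|\dot x\|^2\le3Q .
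\label{eq:Q}
\end{equation}
The function $\log(\nu_{\pm1}/\nu)=\log(1\pm\kappa\psi''\ell/\nu)$ is supported in $[-3,3]$. By \eqref{eq:nu}, its second derivative is $O(\kappa\omega^4)=O(n^{-2})$. So the second derivative of $-\log f_0$ along the line is $(1+O(n^{-2}))Q$.

Choose $K$ so large that Lemma~\ref{lem:smooth} bounds the norms of $\nabla_uR$, $\nabla_u\partial_sR$ and $\nabla_u^2R$ by $n^{-2}$. This is possible because $N\ge n^{K/2}$ and the exponents $O(1)$ are absolute. These derivatives involve only coordinates with $u_i\ge-4$. Lemma~\ref{lem:mask}(a) bounds $\partial_sR$ and $\partial_s^2R$ by $n^{-2}$. With \eqref{eq:corr} and \eqref{eq:Q}, we get $|\dot\rho|=O(n^{-2})\sqrt Q$ and $|\ddot\rho|=O(n^{-2})Q$. Since $\rho\ge\frac12$, the same bounds hold for $\log\rho$. Therefore
\[
-\dot x^\top\nabla^2\log f_v(x)\,\dot x=\big(1+O(n^{-2})\big)\,Q .
\]
This proves all the claims about the density.

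\emph{Weights.} In Example~\ref{ex:orth}, take $A_0=[\,I_k\ \ 0\,]$. Then $\|A-A_0\|_F^2=k^2\beta^2+k\alpha^2=O(n^{-2})$, and $b^2\to2/(\pi-2)<4$. In Example~\ref{ex:gauss}, $AA^\top=(I+n^{-2}\one\one^\top)/(1+n^{-2})$, which gives the stated bounds.

\emph{Variance.} Write $G=F_v/\Lambda$. At good points, $|G-\cos\omega s|\le n^{-22}$. The fourth moment of $G$ is polynomially bounded. By Lemma~\ref{lem:typical} and Cauchy--Schwarz, the other points contribute $e^{-\Omega(n)}$ to its first two moments. Under $f_0$ and given $\xi$, the variable $\omega s$ is Gaussian with standard deviation $n^3$. Since $|\rho-1|\le2n^{-2}$,
\begin{equation}
\E_{f_v}G=o(1),\qquad \E_{f_v}G^2=\tfrac12+o(1).
\label{eq:var}
\end{equation}
Thus $\Var F_v=(\frac12+o(1))\Lambda^2\ge n^{-36}/3\ge1/d$. \qed

\subsection{Proof of Theorem~\ref{thm:lattice}}
\label{app:lattice}

The formula for $\Var\eta$ follows from \eqref{eq:var}. From now on we measure labels and predictions in units of $\Lambda$. Let $P_v$ be the law of a labeled sample. Its density is $f_0\,\rho\,\varphi_\sigma(y-G_u(s))$. Suppose that a learner as in the theorem exists and uses at most $T$ samples, where $T\ge n$ is polynomial in $n$. We choose a polynomially large integer $H\ge\omega$ and the constant $a$ below.

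\medskip\noindent\emph{Step 1: changing the frequency.}
Let $\xi$ and an integer $j$ with $B<j\le H$ be given. Put $J=\lceil j^2/n^4\rceil\ge n^2$ and $\lambda=j/(n^2\sqrt J)$, so that $1-1/J\le\lambda^2\le1$. Draw $J$ samples from the source in Assumption~\ref{as:clwe}. Let $\bar z$ be the sum of their vectors divided by $\sqrt J$, and let $\bar\vartheta$ be the sum of their phases. Accept with probability $\exp(-(\lambda^{-2}-1)\|\bar z\|^2/2)$, and otherwise start again. The acceptance rate is $\lambda^n\ge\frac12$, and an accepted $\bar z$ has law $\calN(0,\lambda^2I)$. Return
\[
z=\bar z/\lambda,\qquad \vartheta=\bar\vartheta-j\inner\theta\xi \bmod 2\pi .
\]
We call this a \emph{$j$-sample}. Always $z\sim\gamma_n$. In the planted case $\vartheta=js+e$, where $s$ is given by \eqref{eq:coords} and $e$ is an independent centered Gaussian with standard deviation $\sqrt J\,n^{-a}\le Hn^{-a}$. In the null case $\vartheta$ is uniform and independent of $z$.

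\medskip\noindent\emph{Step 2: the sampler.}
The following procedure does not use $v$.
\begin{enumerate}
\item Draw $\xi$ from its law under $f_0$.
\item Draw an $\omega$-sample $(z,\vartheta)$, and then $y\sim\calN(\cos\vartheta,\sigma^2)$.
\item Compute $\pi_j$ and $\vartheta_j$ for $B<j\le H$, for the function $\Phi_u$ and this $y$. If $|y|>Y$ or $\sum_j\pi_j>1$, return $(\xi,z,y)$.
\item With probability $1-q(y)/\varphi_\sigma(y-\cos\vartheta)$, return $(\xi,z,y)$.
\item Otherwise replace $z$ as follows, and return $(\xi,z,y)$. With probability $1-\sum_j\pi_j$, take a fresh $z\sim\gamma_n$. With probability $\pi_j$, draw $j$-samples $(z,\vartheta')$ until one is accepted, accepting each with probability $(1+\cos(\vartheta'+\vartheta_j))/2$.
\end{enumerate}
The procedure needs polynomially many one-dimensional integrals of explicit Lipschitz functions, and one well-conditioned linear system. These can be computed to any inverse polynomial accuracy in polynomial time. Stopping each loop after $n$ rounds changes the output law by $e^{-\Omega(n)}$. We ignore these errors, which can be made $o(1/T)$.

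In the null case, the output $z$ is standard Gaussian given $(\xi,y)$ in every branch. The label $y$ has mean zero and is independent of $\xi$. So $y$ is independent of $x$.

Consider the planted case, first with all phase errors $e$ set to zero. Fix a typical $u$ and consider labels $|y|\le Y$. By Theorem~\ref{thm:gap}, the procedure does not stop in line 3. Line 4 returns $(z,y)$ with density $\gamma_n(z)(\varphi_\sigma(y-\cos\omega s)-q(y))$. Line 5 is reached with density $q(y)$ in $y$. Its branch $j$ produces the density
\[
\gamma_n(z)\,\frac{1+\cos(js+\vartheta_j)}{1+\E_{z\sim\gamma_n}\cos(js+\vartheta_j)},
\]
where the expectation has absolute value at most $e^{-j^2/(2n^2)}\le e^{-n^4/2}$. In total, the density of $(z,y)$ given $\xi$ is
\[
\gamma_n(z)\Big(\varphi_\sigma(y-\cos\omega s)+q(y)\sum_{B<j\le H}\pi_j\cos(js+\vartheta_j)+O_\sigma(e^{-n})\Big).
\]
By Theorem~\ref{thm:gap} and \eqref{eq:corr}, for good $x$ and $|y|\le Y$ the output density is within $n^{O(1)}(H^{-1/2}+e^{-n})f_0(x)$ of the density of $P_v$. The remaining pairs $(x,y)$ have probability $e^{-\Omega(Y^2)}$ under $P_v$, which is smaller than every inverse polynomial.

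Now restore the phase errors. An error $e$ changes the joint law of $y$ and the decision in line 4 by $O_\sigma(|e|)$ in total variation. It changes an acceptance probability in line 5 by at most $|e|$, and line 5 draws $O(1)$ $j$-samples in expectation. So the total variation distance between the output and $P_v$ is at most
\[
n^{O(1)}H^{-1/2}+O_\sigma(Hn^{-a})+e^{-\Omega(Y^2)} .
\]
Choose first $H$ and then $a$ so that this is $o(1/T)$.

\medskip\noindent\emph{Step 3: the test.}
Run the learner on $T$ outputs of the sampler, enforcing its time bounds. Let $\bar h$ be its hypothesis clipped to $[-2,2]$. Average $2y\bar h(x)-\bar h(x)^2$ over $n$ fresh outputs, and answer ``planted'' if the average exceeds $\varepsilon/4$.

In the null case the summand has mean at most $0$. In the planted case we may assume, at a cost of $o(1)$ in probability, that all samples come from $P_v$. Let $\bar G$ be $G$ clipped to $[-2,2]$. It equals $G$ at good points, so $\E(G-\bar G)^2=o(1)$. Also $|\bar G-\bar h|\le|G-h|$. If the learner succeeds, then by \eqref{eq:var}
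\[
\E[2y\bar h-\bar h^2]=\E\bar G^2-\E(\bar G-\bar h)^2+o(1)\ge\varepsilon/2-o(1).
\]
In both cases the summand has bounded variance. By Chebyshev's inequality the test has advantage at least $2/3-o(1)$. This contradicts Assumption~\ref{as:clwe}. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

The Hessian of $\log f_{\mathbf v}$ and the weight matrix are block diagonal. By the bounds in the proof of Theorem~\ref{thm:geometry}, the density ratio is $1+O(m/n^2)$, the Frobenius distance in Example~\ref{ex:orth} is $O(\sqrt m/n)$, and the score error in Example~\ref{ex:gauss} is $O(\sqrt m/n^2)$. All these errors are $O(n^{-1/2})$, whereas $d^c\le n^{1/3}$. This proves the first claim.

Again measure labels in units of $\Lambda$, and let $P_{\mathbf v}$ be the law of $(x,y)$. Let $\mu$ be the law of the cosine of a uniform angle. Let $P_0$ be the law under which $x\sim f_0^{\otimes m}$ and $y\sim\mu^{*m}$ are independent. Take $v_1,\dots,v_m$ independent and uniform on the sphere. We show that, uniformly over all queries $\phi$,
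\begin{equation}
\E_{\mathbf v}\,\big|\E_{P_{\mathbf v}}\phi-\E_{P_0}\phi\big|\le2^{-\Omega(n)} .
\label{eq:sq}
\end{equation}

By approximation in $L^1(P_0+\E_{\mathbf v}P_{\mathbf v})$, we may take $\phi$ continuous. By Lemma~\ref{lem:typical} and \eqref{eq:corr}, at a cost of $2^{-\Omega(n)}$ we may condition on private coordinates for which every $u^{(l)}$ is typical. At the same cost, in block $l$ we may replace $G_{u^{(l)}}$ by $\Phi_l=\Phi_{u^{(l)}}$ and $\rho$ by $R_l=R_{\Phi_l}$. Drop the private coordinates from the notation and write $z=(z^{(1)},\dots,z^{(m)})$. For $s'\in(\R/2\pi\mathbb Z)^m$ put
\[
\Psi(z,s')=\phi\Big(z,\sum_l\Phi_l(s'_l)\Big)\prod_lR_l(s'_l).
\]
This function is bounded and continuous, and does not depend on $\mathbf v$. Its Fourier coefficients $\Psi_j(z)$ in $s'$, for $j\in\mathbb Z^m$, satisfy $|\Psi_j|\le1$. We must estimate $\E_z\Psi(z,s)$, where $z$ is standard Gaussian and $s_l=\inner{v_l}{z^{(l)}}/n-\inner\theta{\xi^{(l)}}$.

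Let $\calV$ be a de la Vall\'ee Poussin kernel of degree at most $B$. Thus $0\le\hat\calV\le1$, $\hat\calV(j)=1$ for $|j|\le B/3$, and $\|\calV\|_1\le3$. Bernstein's inequality for trigonometric polynomials gives $\|\calV'\|_1\le3B$. Let $\Psi^{\mathrm{low}}$ be the convolution of $\Psi$ with $\calV$ in each of the $m$ angles.

\medskip\noindent\emph{High frequencies.}
Let $g:\R^n\to\mathbb C$ satisfy $|g|\le1$, and let $\lambda\ne0$. For a suitable function $\epsilon(v)$ of modulus one, Cauchy--Schwarz gives
\[
\E_v\big|\E_z\,g(z)e^{\ii\lambda\inner vz}\big|\le\big\|\E_v\,\epsilon(v)e^{\ii\lambda\inner vz}\big\|_{L^2(\gamma_n)}\le\Big(\E_{v,v'}e^{-\lambda^2\|v-v'\|^2/2}\Big)^{1/2}\le\Big(\frac{C\sqrt n}{|\lambda|}\Big)^{(n-1)/2},
\]
with an absolute constant $C$. The last step integrates the cap estimate $\Pr(\|v-v'\|\le r)\le r^{n-1}$.

Let $J=\|j\|_\infty>B/3$. Apply this bound with $|\lambda|=J/n$ to a block where $|j_l|=J$, keeping the other blocks fixed. Since $n^{3/2}/J\le\sqrt{3/J}$, we get $\E_{\mathbf v}|\E_z\Psi_j(z)e^{\ii\inner js}|\le J^{-n/5}$. The Fourier coefficients of $\Psi-\Psi^{\mathrm{low}}$ are those of $\Psi$ times numbers in $[0,1]$, and they vanish for $\|j\|_\infty\le B/3$. Its Fej\'er means converge boundedly and pointwise. Hence
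\[
\E_{\mathbf v}\big|\E_z(\Psi-\Psi^{\mathrm{low}})(z,s)\big|\le\sum_{J>B/3}(2J+1)^mJ^{-n/5}\le2^{-n}.
\]

\medskip\noindent\emph{Low frequencies.}
Fix $s$. Let $\mu_l$ be the image under $\Phi_l$ of the signed measure $\calV(s_l-s')R_l(s')\,ds'/2\pi$ on the circle. Then
\[
\Psi^{\mathrm{low}}(z,s)=\int\phi(z,y)\,d(\mu_1*\dots*\mu_m)(y).
\]
It remains to compare this convolution with $\mu^{*m}$ in the total variation norm. Put $\epsilon_l=\mu_l-\mu$. This measure is supported in $[-2,2]$. By Lemma~\ref{lem:mask}(b), it annihilates all polynomials of degree at most $n$.

We claim that $\|\epsilon_l\|=o(1)$ uniformly. Split the circle into the $2\omega$ arcs on which $\cos\omega s'$ is monotone. Replacing $R_l$ by $1$ and $\calV(s_l-\cdot)$ by its average on each arc changes $\mu_l$ by $O(n^{-2}+B/\omega)=o(1)$. What remains is a combination of the images under $\Phi_l$ of the uniform laws on the arcs. Its coefficients sum to $1$ and have absolute sum at most $3$. After rescaling an arc to $[0,\pi]$, the function $\Phi_l$ becomes $\pm\cos\vartheta+\tilde r(\vartheta)$ with $|\tilde r|,|\tilde r'|\le n^{-22}$. On any fixed compact subinterval of $(0,\pi)$ this map is monotone for large $n$. The change of variables formula then shows that the image measure converges in total variation to the image under $\pm\cos$. Letting the subinterval exhaust $(0,\pi)$ proves the claim. In particular $\|\epsilon_l\|\le1/16$.

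Taylor's formula gives $|\hat\epsilon_l(\lambda)|\le(2|\lambda|)^n/n!\le2^{-n}$ for $|\lambda|\le n/12$. The Fourier transform of $\mu$ is the Bessel function $J_0$, which satisfies $|J_0(\lambda)|\le\min(1,|\lambda|^{-1/2})$. So the Fourier transform of $\epsilon_l*\mu^{*\lfloor m/2\rfloor}$ has squared $L^2$ norm at most $n4^{-n}$. This measure is supported in an interval of length at most $n$. By Plancherel and Cauchy--Schwarz, its total variation norm is at most $n2^{-n}$.

Now expand $(\mu+\epsilon_1)*\dots*(\mu+\epsilon_m)-\mu^{*m}$ into $2^m-1$ terms. A term with at least $m/2$ factors $\epsilon_l$ has norm at most $4^{-m}$. Every other term contains some $\epsilon_l*\mu^{*\lfloor m/2\rfloor}$, and has norm at most $n2^{-n}$. The total is at most $2^{-m}+n2^{m-n}=2^{-\Omega(n)}$. This proves \eqref{eq:sq}.

\medskip\noindent\emph{The oracle.}
The oracle answers $\E_{P_0}\phi$ whenever this is a valid answer, and $\E_{P_{\mathbf v}}\phi$ otherwise. Fix the randomness of the algorithm and consider its run with answers from $P_0$. The queries and the output $h$ of this run do not depend on $\mathbf v$. By \eqref{eq:sq}, Markov's inequality and $d^c\le n^{1/3}$, this is the actual run for a $1-o(1)$ fraction of the secrets.

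Let $\bar h$ and $\bar y$ be $h$ and $y$ clipped to $[-2m,2m]$. The function $(2\bar y\bar h-\bar h^2)/(12m^2)$ takes values in $[-1,1]$ and has mean at most $0$ under $P_0$. By \eqref{eq:sq}, $\E_{P_{\mathbf v}}[2\bar y\bar h-\bar h^2]\le o(1)$ for a $1-o(1)$ fraction of the secrets. For those secrets,
\[
\E(y-h)^2\ge\E(\bar y-\bar h)^2\ge\E\bar y^2-o(1)\ge\Var y-o(1),
\]
because $\bar y=y$ when all blocks are good and the fourth moment of $y$ is polynomially bounded. By \eqref{eq:var}, $\Var y=(\frac12+o(1))m$. Averaging over the randomness of the algorithm gives a secret for which the bound holds with probability $1-o(1)$. \qed

\end{document}
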